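# Softmax-Induced Trapping: Sharp Thresholds for Gradient Descent on One Sequence of Gaussian Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow training of softmax attention has been attributed to ill-conditioning near sparse minimizers, with overparameterization as a way around it. We show that Gradient Descent can fail without ever approaching a minimizer. We train the query of an attention model with frozen keys and values on one sequence of $n$ i.i.d. Gaussian tokens in dimension $d$, starting from zero, with steps at most $1/(100\,d\log n)$. The label is realizable and the loss has no spurious critical points. When $n/d\to\gamma\in(0,\infty)$, we identify an explicit threshold $\rho(\gamma)<1$. For a label $\beta\sqrt{2\log n}$ with $0<\beta<\rho(\gamma)$, Gradient Descent converges linearly with high probability. For $\rho(\gamma)<\beta<1$, attention instead collapses permanently onto a wrong token and the loss stays of order $\log n$, although a teacher with vanishing attention weights fits the label. We also locate the width that removes the trap. Among widths $d=\Omega(n)$, labels between the two largest token values are not fitted when $d\ll n\log n$, and are fitted when $d\gg n\log n$.

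## 1 Introduction

Why Gradient Descent (GD) struggles on attention remains poorly understood. Anonymous (n.d.) studies this question in a model with one tunable token and gives two results. First, when the width $d$ is at least the number $N$ of examples, GD converges linearly under a spectral margin condition. Second, near a minimizer with sparse attention, the softmax Jacobian can make the Hessian ill-conditioned. The resulting slowdown is quadratic in the ratio between large and small attention weights.

These results suggest that a wide model, trained on generic data from uniform attention, will at worst converge slowly. Related work points the same way. With one free logit per token, gradient ascent from uniform attention finds the best token in polynomial time (Mei et al., 2020). The known counterexamples use designed instances or specially chosen initializations (Li et al., 2021; Tarzanagh et al., 2023a;b; Lin et al., 2025). We therefore ask:

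*How wide must an attention model be for Gradient Descent to fit random data from uniform attention?*

### 1.1 Paper Contributions

We answer this question for a single example of $n$ Gaussian tokens, with zero initialization, small steps and $d=\Omega(n)$. The condition $d\ge N$ then holds trivially.

1. For $d$ proportional to $n$, we find the exact threshold on the label that separates linear convergence from permanent failure (Theorem 1).
2. We show that the failure occurs for teachers whose attention weights all tend to zero (Corollary 1).
3. We show that the width needed to reach the best token is of order $n\log n$ (Theorem 2).

**Notation.** We write $b=\sqrt{2\log n}$, and a bar denotes division by $b$. The symbols $\phi$, $\odot$ and $\|\cdot\|$ denote the softmax, the entrywise product, and the Euclidean or operator norm. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Positive constants $c,C$ depend only on $\lim n/d$.

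## 2 Preliminaries

**Problem Setting.** Let $X\in\mathbb R^{n\times d}$ have rows $x_j$, and let $v$ be a fixed unit vector. The token values are $u=Xv$, and $u_{(1)}>u_{(2)}$ are the two largest. We consider

$$a(p)=\phi(Xp),\qquad f(p)=a(p)^\top u,\qquad \mathcal L(p)=\tfrac12\,(f(p)-y)^2 .$$

This is the model of Anonymous (n.d.) with $N=1$ and $W=I$.

**Assumption A.**

- **(A1) Data.** The $x_j$ are i.i.d. $\mathcal N(0,I_d)$, and $\gamma:=n/d\to\gamma_\infty\in[0,\infty)$.
- **(A2) Label.** $f(0)<y<u_{(1)}$.
- **(A3) Training.** $p_0=0$ and $p_{t+1}=p_t-\eta_t\nabla\mathcal L(p_t)$, where $0<\eta\le\eta_t\le 1/(100\,d\log n)$.

The label and the steps may be measurable functions of $X$.

**Discussion.** The loss is $O(d\log n)$-smooth w.h.p., so (A3) is the usual step size restriction. The next lemma shows that the labels in (A2) are realizable and that the landscape is benign. We write $f_t=f(p_t)$.

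**Lemma 1.** *Let $\operatorname{Var}(p)=\sum_j a_j(p)(u_j-f(p))^2$.*

1. *Almost surely, $\langle v,\nabla f(p)\rangle=\operatorname{Var}(p)>0$ for all $p$. Hence every critical point of $\mathcal L$ is a global minimum, and $\mathcal L$ decreases to zero along the ray through $v$.*
2. *If $\max_j|u_j|\le1.5\,b$ and $\max_j\|x_j\|^2\le2d$, then $f_t<f_{t+1}<y$ and*
$$y-f_{t+1}\le\big(1-\tfrac\eta2\operatorname{Var}(p_t)^2\big)(y-f_t).\tag{1}$$

**The threshold.** Let $L(x,x')=\int_0^1x^{1-r}x'^{\,r}dr=(x'-x)/\log(x'/x)$ be the logarithmic mean. On the cone where both arguments are nonnegative, define

$$\Lambda_\gamma(\alpha,\zeta)=L\big(\alpha,\ (1+\gamma)\alpha+\sqrt\gamma\,\zeta\big).$$

**Lemma 2.** *For $\gamma\ge0$, the function $\Lambda_\gamma$ has a unique maximizer on the unit disc, of the form $(\rho,\sqrt{1-\rho^2})$ with $\rho=\rho(\gamma)$. We have $\rho(0)=1$, and $2/\sqrt5<\rho(\gamma)<1$ for $\gamma>0$.*

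Numerically, $\rho(1)\approx0.966$.

## 3 Main Results

We first treat widths proportional to $n$, and then determine how much more width removes the failure.

### 3.1 A Sharp Threshold at Proportional Width

**Warm-up (heuristic).** Write the logits as $z=G\theta$, where $G=XX^\top/d$. In a suitable time $s$, GD initially follows $\theta_j'\approx\bar u_je^{z_j}$. If $G=I$, the token with the largest value blows up first.

For Gaussian tokens, the off-diagonal entries of $G$ add a drift $sg_j$ to logit $j$. Here $g_j=\gamma\bar u_j+\sqrt\gamma\,\bar\zeta_j$, and $\zeta_j$ is a standard normal independent of $u_j$. Solving $\theta_j'=\bar u_je^{\theta_j+sg_j}$ gives

$$e^{-\theta_j(s)}=1-\Phi_s(\bar u_j,\bar\zeta_j),\qquad \Phi_s(\alpha,\zeta):=\alpha\int_0^se^{r(\gamma\alpha+\sqrt\gamma\zeta)}dr.\tag{2}$$

Token $j$ thus blows up at time $1/\Lambda_\gamma(\bar u_j,\bar\zeta_j)$. The points $(\bar u_j,\bar\zeta_j)$ fill the unit disc, so the first token to blow up has value about $\rho b$. The best token has value about $b$. The following theorem confirms this calculation and shows that the error is never corrected.

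**Theorem 1 (Proportional width).** *Let Assumption A hold with $\gamma_\infty>0$, and put $\rho=\rho(\gamma_\infty)$. Suppose $y/b\to\beta\in(0,1]$ in probability.*

*(i) **Linear convergence.** If $\beta<\rho$, then w.h.p. $\mathcal L(p_t)\le(1-c\eta)^t\mathcal L(0)$ for all $t$.*

*(ii) **Permanent failure.** If $\beta>\rho$, then w.h.p. there is a token $w$ with $u_w=(\rho+o(1))b$ such that $f_t<u_w$ for all $t$ and $a_w(p_t)\to1$ as $t\to\infty$. In particular,*
$$\inf_{t\ge0}\mathcal L(p_t)=\big((\beta-\rho)^2+o(1)\big)\log n .$$

**Corollary 1 (Diffuse teachers).** *Assume (A1) and (A3) with $\gamma_\infty>0$. Let $y=f(p^\star)$ with $p^\star=\beta b\,v$ and $\rho(\gamma_\infty)<\beta<1$. Then w.h.p. $\max_ja_j(p^\star)=n^{-(1-\beta)^2+o(1)}$, and the conclusion of Theorem 1(ii) holds.*

**Remark 1.** The Hessian at every minimizer has rank one, so its condition number on its range equals one. Local conditioning cannot detect this failure.

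**Remark 2.** Theorem 1(ii) of Anonymous (n.d.) asserts that the spectral margin condition holds almost surely once $\|v\|$ is large. For a fixed teacher, multiplying $v$ by $\alpha$ is equivalent to multiplying the step by $\alpha^2$. After this rescaling, the steps allowed there are at most $\sigma_{\max}(X)^{-4}=O(d^{-2})$ and satisfy (A3). Corollary 1 with $n\le d$ therefore shows that the assertion cannot hold for a fixed teacher.

### 3.2 The Width That Removes the Trap

**Theorem 2 (Width threshold).** *Let Assumption A hold.*

*(i) **Lower bound.** Suppose $d/(n\log n)\to0$ and $y>u_{(2)}$. Then w.h.p. attention converges to a one-hot vector on a token other than the best one, and $\inf_t\mathcal L(p_t)\ge\frac12(y-u_{(2)})^2>0$.*

*(ii) **Upper bound.** Suppose $d/(n\log n)\to\infty$. Then w.h.p., for all $t$,*
$$\mathcal L(p_t)\le\big(1-c\eta\min\{1,(u_{(1)}-y)^4\}\big)^t\,\mathcal L(0).$$

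**Interpretation.** In the range $n\ll d\ll n\log n$, the logits can be set arbitrarily and $\|G-I\|\to0$. GD still selects a wrong token. Thus neither full row rank nor a nearly perfect key Gram matrix suffices for global convergence from zero.

**Proof outline.** Appendix D justifies (2) for all tokens up to the first blow-up. Appendix E shows that exactly one token blows up. Appendix F shows that the later dynamics track a convex gradient flow, along which every better token remains negligible forever. Appendix G assembles the theorems.

## 4 Conclusion

For one Gaussian sequence and zero initialization, small-step GD on softmax attention undergoes a sharp transition from linear convergence to permanent failure. Width of order $n\log n$ is what removes it. The results are asymptotic, and the gap $1-\rho$ is numerically small. They do not cover coupled examples, trained values, random initialization, $d\ll n$, or the window $d\asymp n\log n$. In particular, the experiments of Anonymous (n.d.) use Gaussian tokens with $n=d$ but differ in the first three respects.

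## References

Anonymous. Softmax-induced ill-conditioning in transformer models. Manuscript under review, n.d.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

G. Goel, M. Soltanolkotabi, and P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514, 2026.

M. R. Leadbetter, G. Lindgren, and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.

M. Q. Lin, J. Mei, M. Aghaei, M. Lu, B. Dai, A. Agarwal, D. Schuurmans, C. Szepesvári, and S. Vaswani. Rethinking the global convergence of softmax policy gradient with linear function approximation: The case of multi-armed bandits. arXiv:2505.03155, 2025.

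C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 20, 2020.

J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

D. A. Tarzanagh, Y. Li, C. Thrampoulidis, and S. Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023a.

D. A. Tarzanagh, Y. Li, X. Zhang, and S. Oymak. Max-margin token selection in attention mechanism. *NeurIPS*, 2023b.

A. Varre, M. Rofin, and N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.

Y. Wu, F. Liu, G. Chrysos, and V. Cevher. On the convergence of encoder-only shallow transformers. *NeurIPS*, 2023.

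## A Related Work

**Convergence of Attention.** Tarzanagh et al. (2023a;b) introduced locally optimal tokens and proved that suitably initialized GD converges toward them. They also conjectured that overparameterization removes the suboptimal ones. This is the closest earlier work. We prove that the trajectory from zero is captured on random data, and we find the width at which this stops. Wu et al. (2023) obtain linear convergence using a trained output layer, and Goel et al. (2026) obtain it using preconditioning.

**Softmax Policy Gradient.** Up to step sizes, our dynamics are softmax policy gradient on a linear bandit with random features. Mei et al. (2020) treat free logits. Li et al. (2021) construct a Markov decision process on which convergence takes exponential time. Lin et al. (2025) give small realizable bandits on which a particular initialization fails. Our failure is permanent, typical, and starts from the uniform policy.

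**Techniques.** Leave-one-out comparison along a trajectory follows Ma et al. (2020). Reciprocals of exponentiated logits appear in the order-preservation argument of Varre et al. (2026) for free logits. The comparison with a max-margin direction follows the idea of Soudry et al. (2018). The teacher in Corollary 1 is the high-temperature random energy model (Derrida, 1981).

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $x_a=\sum_ja_jx_j$. Differentiation gives

$$\nabla f=\sum_ja_j(u_j-f)x_j,\qquad\nabla^2f=\sum_ja_j(u_j-f)(x_j-x_a)(x_j-x_a)^\top.$$

The first identity gives part 1, since $f(rv)\to u_{(1)}$ as $r\to\infty$. For part 2, we have $\|\nabla f\|^2\le18b^2d$, $\|\nabla^2f\|\le6bd$, $y-f_t\le3b$ and $\eta_tb^2d\le1/50$. By Taylor's theorem, $f_{t+1}-f_t$ lies between $0.82$ and $1.18$ times $\eta_t\|\nabla f(p_t)\|^2(y-f_t)$. Finally, $\eta_t\|\nabla f\|^2\le0.36$ and $\|\nabla f\|\ge\operatorname{Var}$. ∎

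*Proof of Lemma 2.* For $\gamma=0$ we have $\Lambda_0=\alpha$. Let $\gamma>0$. The function $\Lambda_\gamma$ is concave, homogeneous of degree one, and zero on the boundary of its cone. The midpoint of two distinct maximizers could be scaled up, so the maximizer is unique and lies on the circle. It is parallel to the gradient $(L_1+(1+\gamma)L_2,\sqrt\gamma L_2)$, where $L_1,L_2>0$ are the partial derivatives of $L$. Hence $0<\zeta/\alpha<\sqrt\gamma/(1+\gamma)\le1/2$. ∎

From now on $\rho=\rho(\gamma_\infty)$, $\pi=(\rho,\sqrt{1-\rho^2})$ and $s_*=1/\Lambda_{\gamma_\infty}(\pi)\le1$. Direct integration shows that $\Phi_s(\alpha,\zeta)\ge1$ exactly when the point lies inside the cone and $s\ge1/\Lambda_\gamma(\alpha,\zeta)$. So at $\gamma=\gamma_\infty$, the maximum of $\Phi_{s_*}$ on the disc is $1$ and is attained only at $\pi$.

## C The Typical Event

Write $x_j=u_jv+\xi_j$ with $\xi_j\perp v$. Let $K$ have rows $k_j=x_j/\sqrt d$, and put $G=KK^\top$ and $\mu=\sqrt{(\log n)/d}$. Split the tokens into

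$$A=\{j:\bar u_j>0.88\},\qquad B=[n]\setminus A,$$

and put $A_j=A\cup\{j\}$ and $B_j=B\setminus\{j\}$. Define

$$W_j=\sum_{l\ne j}u_l\xi_l,\qquad\zeta_j=\langle\xi_j,W_j\rangle/\|W_j\|,\qquad g_j=\gamma\bar u_j+\sqrt\gamma\,\bar\zeta_j.$$

The variable $\zeta_j$ is standard normal and does not involve $u_j$.

**Lemma 3.** *On an enlarged probability space there are i.i.d. standard normals $\zeta'_j$, independent of $u$, with $\max_j|\zeta_j-\zeta_j'|\le n^{-1/3}$ w.h.p. Moreover, w.h.p. the following hold for all indices.*

- **(E1)** $\|G\|\le C$, $\ |G_{jl}-\delta_{jl}|\le C\mu$, $\ \|G_{j,B_j}\|\le C\sqrt\gamma$, *and* $\|\operatorname{diag}(\bar u_{B_j})G_{B_j,A_j}\|\le C/b$.
- **(E2)** *The set of points $(\bar u_j,\bar\zeta_j)$ is within Hausdorff distance $o(1)$ of the unit disc. Also $|A|\le n^{0.23}$, $|\sum_j u_j|\le b\sqrt n$, $\|u\|^2=(1+o(1))n$, and $\sum_j(u_j^4+\zeta_j^4)\le Cn$.*
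- **(E3)** $\sum_{l\ne j}G_{jl}\bar u_l=g_j+O(n^{-1/3})$.
- **(E4)** *If $\bar u_w^2+\bar\zeta_w^2\ge0.998$ and $i\in A\setminus\{w\}$, then $G_{iw}\le0.685\mu$.*
- **(E5)** *For $w\in A$, the set $S_w=\{l\in B:G_{lw}\ge0.7\mu\}$ has at least $n^{0.754}$ elements.*

*Proof.* Let $\Xi$ have rows $\xi_j$, and put $W=\Xi^\top u$ and $\hat u=u/\|u\|$. Given $(u,W)$, the vector $(I-\hat u\hat u^\top)\Xi W/\|W\|$ is standard Gaussian in $\hat u^\perp$. Adding an independent Gaussian along $\hat u$ defines $\zeta'$. Then

$$\langle\xi_j,W_j\rangle=u_j\big(\|W\|^2/\|u\|^2-\|\xi_j\|^2\big)+\|W\|\big(\zeta_j'-\hat u_j\langle\hat u,\zeta'\rangle\big).$$

By chi-square concentration, the first bracket is $O(b\sqrt d)$, and both $\|W\|$ and $\|W_j\|$ equal $\sqrt{nd}\,(1+O(b/\sqrt n))$. This gives the coupling. The same estimates give (E3), whose left side equals $(\bar u_j\sum_{l\ne j}u_l^2+\bar\zeta_j\|W_j\|)/d$. Item (E2) follows from the coupling and Gaussian tails.

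The first three bounds in (E1) are standard Gaussian concentration. For the last, condition on $u$ and $\Xi_{A_j}$. Then $\Xi_{B_j}\Xi_{A_j}^\top$ is distributed as $H\Sigma$, where $H$ is standard Gaussian with $|A_j|$ columns and $\|\Sigma\|\le C\sqrt d$. With $D=\operatorname{diag}(\bar u_{B_j})$, Chevet's inequality states that $\mathbb E\|DH\|\le\|D\|_F+\|D\|\sqrt{|A_j|}$. This is $O(\sqrt n/b)$, and concentration makes the bound uniform in $j$. The components along $v$ contribute $O(n^{0.62}/d)$.

For (E4), removing token $i$ from the definition of $\zeta_w$ changes it by $o(1)$, uniformly w.h.p., and makes it independent of $x_i$. A union bound over $(i,w)$ then gives failure probability at most $n^{2-0.998-0.88^2-0.685^2/2+o(1)}+o(1)\to0$.

For (E5), given $u$ and $\xi_w$, the count is a sum of independent indicators with mean $n^{1-0.7^2/2+o(1)}=n^{0.755+o(1)}$. Chernoff's bound applies. ∎

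We use one further bound. For each $j$, let $\mathcal Y_j$ be a finite set of vectors determined by $u$ and $(\xi_l)_{l\ne j}$. Since $\xi_j$ is independent of $\mathcal Y_j$ and $|u_j|\le2b$, w.h.p.

$$|\langle k_j,Y\rangle|\le C\|Y\|\sqrt{\log(n|\mathcal Y_j|)/d}\qquad\text{for all }j\text{ and }Y\in\mathcal Y_j.\tag{G}$$

Let $\mathcal E$ be the event on which (E1)–(E5) hold and (G) holds for the finitely many systems of sets used below. We work on $\mathcal E$ with $n$ large. There, every $o(1)$ is bounded by a deterministic sequence. For vectors, $O(\cdot)$ refers to the Euclidean norm.

## D The Growth Phase

Write $p_t=X^\top\theta_t/d$. The logits are $z_t=G\theta_t$. Put $Z_t=\sum_je^{z_{t,j}}$, and let $Z_{t,I}$ be the same sum over a set $I$. GD becomes

$$\theta_{t+1}-\theta_t=h_t\,e^{z_t}\odot(\bar u-\bar f_t),\qquad h_t=\eta_t\,d\,b\,(y-f_t)/Z_t,\qquad\theta_0=0.\tag{3}$$

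We have $0<h_tZ_t\le0.06$. Each increment has entries summing to zero and has $\ell_1$ norm at most $1$.

Let $t_1\le\infty$ be the first time with $\bar f_t\ge1/4$. Set $s_t=\sum_{\tau<t}h_\tau$, and interpolate $\theta$ and $z$ linearly in $s$. Let $\underline z(s)$ and $\underline f(s)$ be the values of $z$ and $\bar f$ at the last iterate. Put $q_j=e^{-\theta_j}$ and $\varepsilon=\sqrt\gamma/b+b^{-3}$.

**Proposition 1.** *For every finite $t\le t_1$, we have $s_t\le s_*+o(1)$ and $|z_{t,l}|\le C$ for $l\in B$. For all $s\le s_t$ and all $j$,*

$$z_j(s)=\theta_j(s)+sg_j+O(\varepsilon),\tag{4}$$
$$q_j(s)=1+\chi(s)-\Phi_s(\bar u_j,\bar\zeta_j)+O(\varepsilon),\tag{5}$$

*where $\chi(s)=O(b^{-2})$ does not depend on $j$.*

*Proof.* Fix a constant $\Gamma$, chosen in Step 4. Let $\bar t\le t_1$ be finite, and assume inductively that for all $t<\bar t$,

$$s_t\le2,\qquad\max_j|z_{t,j}-\theta_{t,j}|\le\Gamma,\qquad\max_{l\in B}|z_{t,l}|\le\Gamma.\tag{H}$$

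We work on $[0,S]$ with $S=s_{\bar t}$. Constants in Steps 1–3 may depend on $\Gamma$.

**Step 1: A priori bounds.** By (H), $Z_{t,B}\asymp n$, so $h_t\le C/n$ and $S\le3$. Since $\bar f_t<1/4$, also $Z_{t,A}\le Cn$. Hence $|\theta_l'|\le C$ for $l\in B$, and for $i\in A$,

$$-C\le q_i'\le-c,\qquad0\le\theta_i\le b^2,\qquad\int_0^S\theta_i\le C.\tag{6}$$

The last bound follows from $q_i(r)\ge c(S-r)$. We also obtain $\int_0^S\|z-\underline z\|\le(C/n)\int_0^S\|\theta'\|\le Cn^{-1/2}$.

Fix $j$. Let $\psi$ be the exponential with its argument clipped to $[-\Gamma,\Gamma]$. On $\mathbb R^{B_j}$ define

$$m(z)=\frac{\sum_l\psi(z_l)\bar u_l}{\sum_l\psi(z_l)},\qquad\Psi(z)=\psi(z)\odot(\bar u-m(z)).$$

Since $\|\bar u\|\le C\sqrt n/b$, we have $|m|\le C/b$ and $\|\Psi\|\le C\sqrt n/b$. By Cauchy–Schwarz,

$$|m(z)-m(z')|\le\frac{C\|z-z'\|}{b\sqrt n},\qquad\|\Psi(z)-\Psi(z')\|\le C\|\bar u\odot(z-z')\|+\frac Cb\|z-z'\|.\tag{7}$$

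The entries of $\theta'$ sum to zero, so

$$\underline f-m(\underline z_{B_j})=\sum_{i\in A_j}\theta_i'\Big/\sum_{l\in B_j}e^{\underline z_l}.$$

The total variation of the coordinates in $A_j$ is at most $n^{0.24}$. Therefore

$$\int_0^S|\underline f-m(z_{B_j})|\le Cn^{-3/4},\qquad\theta_{B_j}(s)=\int_0^s\Psi(z_{B_j})\,dr+O(n^{-1/4}).\tag{8}$$

In particular $\|z\|\le C\|\theta\|\le C\sqrt n/b$. Since $m(0)=O(n^{-1/2})$, (7) and (8) give $\int_0^S|\underline f|\le C/b^2$.

**Step 2: Leaving out token $j$.** For a path $\omega:[0,3]\to\mathbb R^{A\setminus\{j\}}$, let $\vartheta^{j,\omega}$ solve

$$\vartheta'=\Psi\big(G_{B_j,B_j}\vartheta+G_{B_j,A\setminus\{j\}}\,\omega\big),\qquad\vartheta(0)=0.$$

For fixed $\omega$, this does not involve $\xi_j$. Gronwall's inequality gives $\|\vartheta^{j,\omega}-\vartheta^{j,\omega'}\|\le C\int\|\omega-\omega'\|$.

Take $\omega=\theta_{A\setminus\{j\}}$, extended as a constant after $S$. The true path (8) differs from this system through the term $G_{B_j,j}\theta_j$. By (7), (E1) and $\int|\theta_j|\le C$, Gronwall's inequality bounds the resulting difference by $C/b$.

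We now discretize the paths. Let $\Omega_j$ consist of paths whose coordinates are nondecreasing step functions into $[0,b^2]$, with values and jump times in $n^{-0.24}\mathbb Z$. Counting lattice paths gives $\log|\Omega_j|\le Cb^2n^{0.47}$. Each coordinate of $\theta_{A\setminus\{j\}}$ can be approximated in $L^1$ within $Cb^2n^{-0.24}$. Hence, for every $s\le S$, there are $\omega\in\Omega_j$ and $\hat s\in n^{-1}\mathbb Z$ with $|\hat s-s|\le1/n$ such that

$$\theta_{B_j}(s)=\vartheta^{j,\omega}(\hat s)+E_1+E_2,\qquad\|E_1\|\le C/b,\quad\|E_2\|\le Cb^2n^{-0.01}.\tag{9}$$

Furthermore, uniformly on $[0,3]$ and over $\omega\in\Omega_j$,

$$\|\vartheta^{j,\omega}-\vartheta^{j,0}\|\le n^{0.12},\qquad\|\vartheta^{j,0}(s)-s\bar u_{B_j}\|\le C\sqrt n/b^2.\tag{10}$$

The first bound uses $\|\omega\|\le b^2\sqrt{|A|}$. For the second, (E1) and (E3) show that $G_{B_j,B_j}\bar u_{B_j}$ has entries $\bar u_l+g_l+O(n^{-1/4})$. The fourth moments in (E2), together with (7), then give $\|\Psi(sG_{B_j,B_j}\bar u_{B_j})-\bar u_{B_j}\|\le C\sqrt n/b^2$. Gronwall's inequality yields the claim.

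**Step 3: The logit of token $j$.** By (E1) and (6), $z_j=\theta_j+G_{j,B_j}\theta_{B_j}+O(n^{-1/4})$. Note that $G_{j,B_j}Y=\langle k_j,K_{B_j}^\top Y\rangle$. We apply this row to each term of

$$\theta_{B_j}=\hat s\bar u_{B_j}+(\vartheta^{j,0}-\hat s\bar u_{B_j})+(\vartheta^{j,\omega}-\vartheta^{j,0})+(E_1+E_2).$$

- The first term gives $sg_j+O(n^{-1/4})$, by (E3).
- The second ranges over $O(n)$ vectors. By (G) and (10), it gives $O(\sqrt\gamma/b)$.
- The third ranges over at most $\exp(n^{0.48})$ vectors. By (G) and (10), it gives $O(n^{0.12+0.24-0.5})$.
- The fourth gives $O(\varepsilon)$, since $\|G_{j,B_j}\|\le C\sqrt\gamma$.

This proves (4). Next, $q_j'=-e^{\underline z_j-\theta_j}(\bar u_j-\underline f)$. By (4) and the bound on $\int\|z-\underline z\|$,

$$q_j(s)=1-\int_0^se^{rg_j}(\bar u_j-\underline f)\,dr+O(\varepsilon).$$

Since $|g_j|\le C\sqrt\gamma$ and $\int|\underline f|\le C/b^2$, we obtain (5) with $\chi(s)=\int_0^s\underline f$.

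**Step 4: Closing the induction.** Some token lies within $o(1)$ of $\pi$, and its $q_j$ is positive. So (5) forces $S\le s_*+o(1)$.

Tokens in $B$ stay away from $\pi$, because $\rho>0.894$. By compactness, they satisfy $-C_0\le\Phi_s\le1-c_0$ for $s\le S$, with $c_0,C_0>0$ depending only on $\gamma_\infty$. Thus (4) and (5) bound $|z_j-\theta_j|$ for all $j$, and $|z_l|$ for $l\in B$, by $\Gamma_0+o(1)$. Here $\Gamma_0$ does not depend on $\Gamma$. Choosing $\Gamma=\Gamma_0+1$ proves (H) at time $\bar t$. ∎

For $t<t_1$, every token in $B$ has attention at least $c/n$, and the empirical variance of $u_B$ is $1+o(1)$. Therefore

$$\operatorname{Var}(p_t)\ge c\qquad(t<t_1).\tag{11}$$

If $t_1<\infty$, write $S_1=s_{t_1}$, and call $j$ a **candidate** if $q_j(S_1)\le n^{-0.01}$. At time $t_1$ we have $\bar f\ge1/4$ and $|m|\le C/b$, so $Z_A\ge cn$ and a candidate exists. By (5), $S_1=s_*+o(1)$, and every candidate $j$ satisfies

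$$(\bar u_j,\bar\zeta_j)=\pi+o(1),\qquad\Phi_{S_1}(\bar u_j,\bar\zeta_j)\ge\max_l\Phi_{S_1}(\bar u_l,\bar\zeta_l)-O(\varepsilon).\tag{12}$$

## E Uniqueness of the Candidate

**Proposition 2.** *W.h.p. there is at most one candidate.*

*Proof.* Fix $i$ and all the data except $u_i$. Call a value of $u_i$ *bad* if $\mathcal E$ holds, $t_1<\infty$, and both $i$ and some other token are candidates. We claim that any two bad values differ by less than $bn^{-0.005}$.

Suppose instead that they differ by $b\epsilon$ with $\epsilon\ge n^{-0.005}$. Mark the run with the larger value by a tilde, and let $\Delta$ denote tilde minus plain. Both runs have the same $A$, $B$, $G_{B,B}$ and $\Psi$. Put $S=\min(S_1,\tilde S_1)$ and $Y=\sup_{s\le S}\|\Delta q_A(s)\|$.

By (6), $\|\Delta\theta_A(r)\|\le CY/(S-r)$. The column $G_{B,i}$ changes by $O(b/\sqrt n)$. So (7), (8), (E1) and Gronwall's inequality give

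$$\|\Delta\theta_B(s)\|\le\frac Cb\int_0^s\|\Delta\theta_A\|+Cn^{-1/4}.$$

Since $\int_0^S\int_0^s(S-r)^{-1}dr\,ds=S$, it follows that

$$\int_0^S\|\Delta\theta_B\|\le CY/b+Cn^{-1/4}.\tag{13}$$

Let $H=G_{A,B}\theta_B$. Its entries are bounded, by (4). We have $\|(G_{A,A}-I)\theta_A\|\le C\mu|A|^{3/2}b^2\le n^{-0.15}$. Together with (8), this gives, in each run,

$$q_A(s)=\mathbf 1-\int_0^se^{H}\odot\big(\bar u_A-m(z_B)\big)dr+O(n^{-0.15}).$$

We compare the integrands. Since $\|\Delta z_B\|\le Cn^{0.12}$, (7) gives $\sqrt{|A|}\,|\Delta m|\le n^{-1/4}$. The row $G_{i,B}$ changes by $b\epsilon u_B^\top/d$, and $\theta_B(r)=r\bar u_B+O(\sqrt n/b^2)$ by (9) and (10). With $\mathbf e_i$ the $i$th basis vector, we get

$$\Delta H(r)=\epsilon r\,\frac{\|u_B\|^2}{d}\,\mathbf e_i+O\big(\|\Delta\theta_B\|+\epsilon/b\big).$$

The explicit term is nonnegative and $O(\epsilon)$, and $\bar u_i$ increases by $\epsilon$. By (13),

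$$\Delta q_A(s)=-\epsilon\varphi(s)\,\mathbf e_i+O\big((Y+\epsilon)/b\big),\qquad cs\le\varphi(s)\le Cs.$$

Taking the supremum gives $Y\le C\epsilon$. Thus $\Delta q_i(S)\le-c\epsilon$, while $|\Delta q_j(S)|\le C\epsilon/b$ for all other $j\in A$.

It follows that $q_i(S)\ge c\epsilon>n^{-0.01}$, so $S=\tilde S_1<S_1$. A second candidate $j$ of the tilde run then has $q_j(S)\le C\epsilon/b$ in the plain run. By (6), $S_1-S\le C\epsilon/b$. Hence $q_i(S_1)\ge c\epsilon-C\epsilon/b>n^{-0.01}$, so $i$ is not a candidate of the plain run. This contradiction proves the claim.

By (12), the density of $u_i$ at a bad value is at most $n^{-\rho^2+o(1)}$. Bad values exist only if $\bar\zeta_i\ge\sqrt{1-\rho^2}-o(1)$. That event does not involve $u_i$ and has probability at most $n^{-(1-\rho^2)+o(1)}$. Summing over $i$, the probability that $\mathcal E$ holds with two candidates is at most $n^{-0.005+o(1)}$. ∎

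## F Saturation and the Trap

Assume $t_1<\infty$, and let $w$ be the unique candidate. Let $t_2\le\infty$ be the first $t\ge t_1$ with $\theta_{t,w}\ge b^4$. A subscript $-w$ omits token $w$.

**Lemma 4.** *For finite $t\in[t_1,t_2]$, we have $\|\theta_{t,-w}-\theta_{t_1,-w}\|=o(1)$, and each logit other than $z_w$ has moved by $o(1)$ since time $t_1$. Moreover, $f_t<u_w$ and $a_w(p_t)\ge1/5$. If $t_2<\infty$, then $z_{t_2,w}\ge b^4-C$ and $u_w-f_{t_2}\le1/n$.*

*Proof.* Suppose the other logits have so far moved by at most $1$. Then they are bounded on $B$, and $e^{z_i}\le Cn^{0.01}$ on $A\setminus\{w\}$. So $Z_{-w}\asymp n$, and the attention-weighted mean of $\bar u$ over these tokens is $O(1/b)$. Since $\bar f_t\ge1/4$, this gives $a_w\ge1/5$ and $0<\bar u_w-\bar f_t\le Cne^{-z_w}$.

The entries of each increment sum to zero, so $\theta_w$ increases by at least $ch_tn$ per step. Hence the $h_t$ since time $t_1$ sum to at most $Cb^4/n$, and $\theta_{-w}$ moves by at most $Cb^4n^{-0.49}$. Therefore the other logits, and also $z_w-\theta_w$, move by at most $Cb^4(n^{-0.49}+\mu)=o(1)$. This closes the induction. ∎

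**Proposition 3.** *If $d\le n\log n$, then $f_t<u_w$ and $a_w(p_t)\ge1/5$ for all $t\ge t_1$.*

*Proof.* By Lemma 4 we may assume $t_2<\infty$. Put $P_t=K^\top\theta_t$, so that $z_j=\langle k_j,P\rangle$. For $l\in B$ we have $0.01\le\bar u_w-\bar u_l\le3$. Define the convex function

$$V(P)=\log\sum_{l\in B}(\bar u_w-\bar u_l)\,e^{\langle k_l-k_w,P\rangle}.$$

Then $-\nabla V=k_w-K_B^\top\lambda$, where $\lambda$ is the probability vector proportional to the summands. Both $\nabla V$ and $\nabla^2V$ are bounded. Let $T_M$ be the time-$M$ map of the gradient flow of $V$. It is $1$-Lipschitz, and it does not involve $\xi_i$ for $i\in A\setminus\{w\}$. When applying (G) below, we let $w$ range over all tokens with $\bar u_w\ge0.89$.

**Step 1: The direction of the flow.** By (E1), every probability vector $\lambda$ on $B$ satisfies

$$\|k_w-K_B^\top\lambda\|^2=1+\|K_B^\top\lambda\|^2+O(\mu).\tag{14}$$

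At $P=0$ we have $\|K_B^\top\lambda\|^2\le C/n$. The gradient norm is nonincreasing along the flow of a convex function. So (14) gives

$$\|T_M0-Mk_w\|\le C\sqrt\mu\,M.\tag{15}$$

Let $k_*$ be the point of least norm in $\operatorname{conv}\{k_w-k_l:l\in B\}$. By (14), $\|k_*-k_w\|\le C\sqrt\mu$.

Put $U(M)=T_M0$. The entropy of $\lambda$ is at most $\log n$, so

$$\langle U',U\rangle\le\min_{l\in B}\langle k_w-k_l,U\rangle+C\log n\le\langle k_*,U\rangle+C\log n.$$

Also $\langle U'-k_*,k_*\rangle\ge0$, by minimality. Hence $\frac d{dM}\|U-Mk_*\|^2\le C\log n$, and

$$\|T_M0-Mk_*\|\le C\sqrt{M\log n}.\tag{16}$$

**Step 2: Tokens in $A$ rise slowly.** Let $Q=T_MP_{t_2}$. We claim that for all $M\ge0$ and $i\in A\setminus\{w\}$,

$$\langle k_i,Q\rangle\le0.011\log n+0.69\,\mu M.\tag{17}$$

Suppose first that $M\le n^3$. Rounding $M$ to an integer costs $O(1)$. By (9) and Lemma 4, $P_{t_2}=P'+\theta_{t_1,i}k_i+o(1)$, where

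$$P'=K_B^\top\vartheta^{i,\omega}(\hat s)+K_{A\setminus\{i\}}^\top\alpha.$$

Here $\omega\in\Omega_i$, $\hat s\in n^{-1}\mathbb Z$, and $\alpha$ has entries in $n^{-1}\mathbb Z\cap[-b^5,b^5]$. Put $P''=K_B^\top\vartheta^{i,0}(\hat s)$. Then $\|P'-P''\|\le Cn^{0.12}$ and $\|P''\|\le C\sqrt n/b$. Decompose

$$Q=(Q-T_MP')+(T_MP'-T_MP'')+(T_MP''-T_M0)+(T_M0-Mk_w)+Mk_w.$$

We take the inner product of each term with $k_i$.

- The first gives at most $(0.01+o(1))\log n$, because $T_M$ is $1$-Lipschitz and $i$ is not a candidate.
- The second ranges over at most $\exp(n^{0.48})$ vectors not involving $\xi_i$. By (G), it gives $O(n^{-0.14})$.
- The third and fourth range over polynomially many such vectors. By (G) and (15), they give $O(1)$ and $o(\mu M)$.
- The fifth gives at most $0.685\mu M$, by (E4) and (12).

Now suppose $M>n^3$. By (16) and $\|P_{t_2}\|\le C\sqrt n$, we have $\|Q-Mk_*\|=o(\mu M)$. By (G), $\langle k_i,k_*-k_w\rangle=o(\mu)$. So (17) follows again from (E4).

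**Step 3: The set $S_w$ rises faster.** Let $k_S$ be the average of $k_l$ over $S_w$. For $l\in B$, the sum of the keys in $S_w\setminus\{l\}$ does not involve $\xi_l$ and has norm at most $C\sqrt{|S_w|}$. By (G) and (E5),

$$|\langle k_S,k_l\rangle|\le\frac2{|S_w|}+\frac{C\mu}{\sqrt{|S_w|}}=o(\mu).$$

Therefore $\frac d{dM}\langle k_S,Q\rangle\ge0.695\mu$. Initially $\langle k_S,Q\rangle\ge-C$. By Jensen's inequality,

$$\log\sum_{l\in B}e^{\langle k_l,Q\rangle}\ge0.754\log n+0.695\,\mu M-C.\tag{18}$$

**Step 4: GD tracks the flow.** Define

$$\sigma_t=h_t\sum_{l\in B}e^{z_{t,l}}(\bar u_w-\bar u_l),\qquad M_t=\sum_{t_2\le\tau<t}\sigma_\tau,\qquad\nu_t=\frac{Z_{t,A\setminus\{w\}}}{Z_{t,B}}.$$

By (3), $P_{t+1}-P_t=h_t\sum_{j\ne w}e^{z_{t,j}}(\bar u_j-\bar f_t)(k_j-k_w)$. Comparing this with an Euler step of the flow gives

$$\|P_{t+1}-T_{\sigma_t}P_t\|\le C\sigma_t\big(\sigma_t+|\bar u_w-\bar f_t|+\nu_t\big).\tag{19}$$

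We prove by induction that $\|P_t-T_{M_t}P_{t_2}\|\le1$ for all $t\ge t_2$. Whenever this holds, (17), (18) and $|A|\le n^{0.23}$ give

$$\nu_t\le Cn^{-0.513}e^{-0.005\mu M_t}.\tag{20}$$

By (14), $\|\nabla V\|^2\ge1/2$ everywhere. By Lemma 4, $V(P_{t_2})\le-b^4/2$. Hence

$$\sigma_t+|\bar u_w-\bar f_t|\le CZ_{t,B}\,e^{-z_{t,w}}\le Ce^{V(P_t)}\le Ce^{-b^4/2-M_t/2}.\tag{21}$$

Since the maps $T_M$ are $1$-Lipschitz, the tracking error is at most the sum of the errors in (19). By (20) and (21), this sum is at most

$$Ce^{-b^4/2}+Cn^{-0.513}/\mu=o(1),$$

where we used $d\le n\log n$. This closes the induction.

Finally, (20) and (21) show that $a_w(p_t)=1-o(1)$, and that

$$Z_t(\bar u_w-\bar f_t)\ge(0.01-C\nu_t)\,Z_{t,B}>0.\qquad∎$$

## G Proofs of the Main Results

We use two classical facts about Gaussian extremes (Leadbetter et al., 1983). Define $b_n$ by $\mathbb P(u_1>b_n)=1/n$. Then $b(u_{(1)}-b_n)$ is tight, and $b(u_{(1)}-u_{(2)})$ converges in law to a standard exponential. In this section, $o(\cdot)$ and $O(\cdot)$ may hold in probability.

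*Proof of Theorem 1.* If $t_1=\infty$, then (1) and (11) give linear convergence. This can happen only if $y\le b/4$. Otherwise, the candidate $w$ has $\bar u_w=\rho+o(1)$ by (12).

(i) Here $u_w-y\ge1$. Since $f_t<y$, Lemma 4 forces $t_2=\infty$. So $\operatorname{Var}(p_t)\ge a_w(u_w-f_t)^2\ge1/5$ for all $t\ge t_1$. Combine this with (1) and (11).

(ii) By Proposition 3, $f_t<u_w<y$ for all $t$. Then (1) gives $\sum_t\operatorname{Var}(p_t)^2<\infty$. Since $a_w\ge1/5$ for $t\ge t_1$, we get $f_t\to u_w$. The values are distinct, so $a_w\to1$. The limiting loss is $\frac12(y-u_w)^2=((\beta-\rho)^2+o(1))\log n$. ∎

*Proof of Corollary 1.* A fixed interval $I\subset(-1,1)$ contains $n^{1-\inf_{x\in I}x^2+o(1)}$ of the $\bar u_j$, and $\max_j|\bar u_j|\to1$. Token $j$ has unnormalized teacher weight $n^{2\beta\bar u_j}$. The exponent $1-x^2+2\beta x$ is uniquely maximized at $x=\beta$. Hence $y/b\to\beta$, and the largest attention weight is $n^{2\beta-1-\beta^2+o(1)}$. ∎

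*Proof of Theorem 2.* If $\gamma_\infty>0$, only part (i) is relevant, and it follows from Theorem 1 with $\beta=1$. Assume $\gamma_\infty=0$. If $t_1=\infty$, we are in part (ii), and (1) and (11) conclude. Otherwise $S_1=1+o(1)$, and

$$F_j:=\Phi_{S_1}(\bar u_j,\bar\zeta_j)/S_1=\bar u_j\big(1+S_1g_j/2+O(g_j^2)\big).$$

By Lemma 3 we may replace $\zeta$ by $\zeta'$. Let $j_1$ be the best token. Then $\zeta'_{j_1}=O(1)$, because $\zeta'$ is independent of $u$.

(i) Here $\gamma b^2\to\infty$, so $\varepsilon=o(\gamma)$ and $F_{j_1}=\bar u_{(1)}+\gamma/2+o(\gamma)$.

Let $j_2$ maximize $u_j+\frac{\sqrt\gamma}2\zeta_j'$. These variables are i.i.d. normal with variance $1+\gamma/4$, so

$$\bar u_{j_2}+\tfrac{\sqrt\gamma}2\bar\zeta'_{j_2}=\sqrt{1+\gamma/4}\;\bar u_{(1)}+O(b^{-2})=\bar u_{(1)}+\gamma/8+o(\gamma).$$

The coordinate of $(u_{j_2},\zeta'_{j_2})$ orthogonal to $(1,\sqrt\gamma/2)$ is $O(1)$. Hence $\bar u_{j_2}=1+o(1)$ and $\bar\zeta'_{j_2}=O(\sqrt\gamma)$. This gives $F_{j_2}=F_{j_1}+\gamma/8+o(\gamma)$.

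By (12), $w\ne j_1$, so $u_w\le u_{(2)}<y$. We conclude as in Theorem 1(ii).

(ii) Here $\gamma b^2\to0$, so $\varepsilon=o(b^{-2})$. By (12),

$$u_w+\sigma|\zeta_w'|\ge u_{(1)}-o(1/b),\qquad\sigma:=C\sqrt\gamma=o(1/b).$$

The Gaussian hazard rate is increasing, so $\mathbb P(u_1>b_n-r)\le e^{2br}/n$ for $r\ge0$. Fix $x,\kappa>0$. The expected number of tokens with both $\sigma|\zeta_j'|\ge\kappa/b$ and $u_j+\sigma|\zeta_j'|\ge b_n-x/b$ is at most

$$e^{2x}\,\mathbb E\Big[e^{2b\sigma|\zeta_1'|}\,\mathbf 1\{|\zeta_1'|\ge\kappa/(b\sigma)\}\Big]\to0.$$

By tightness of $b(u_{(1)}-b_n)$, it follows that $u_w\ge u_{(1)}-o(1/b)$. The limit law of the top gap has no atom at zero, so $w=j_1$ w.h.p.

For $t_1\le t\le t_2$, Lemma 4 gives $\operatorname{Var}(p_t)\ge(u_{(1)}-y)^2/5$. For $t>t_2$, we have $f_t\ge u_{(1)}-1/n$, so w.h.p. $u_{(1)}$ is the value nearest to $f_t$. Then $\operatorname{Var}(p_t)\ge(u_{(1)}-y)^2$. Combining these bounds with (1) and (11) completes the proof. ∎
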